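# An exact criterion for learning from O(d) samples in two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer network trained by one-pass stochastic gradient descent (SGD) in the mean-field regime learns some low-dimensional targets from $O(d)$ samples in dimension $d$, and fails on others. Abbe, Boix-Adserà and Misiakiewicz asked for a necessary and sufficient condition. Their merged-staircase property is necessary, but it is sufficient only for generic coefficients. A similar gap remains for Gaussian inputs.

We close both gaps. We associate a subspace $S_*$ with the joint law of the latent variables and the label. We prove that the best attainable risk is exactly that of the best predictor which sees only the projection of the input onto $S_*$. On the hypercube, $S_*$ is computed by colour refinement of the coordinates, and a shifted sigmoid learns every function that any admissible activation can learn. For Gaussian inputs, isotropic leap one is both necessary and sufficient. The proof treats the two learning rates as controls, and uses a separation of scales in the second layer to show that they steer the first layer onto an open set of weights in $S_*$.

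## 1 Introduction

Suppose that a label depends on a few coordinates $z_1,\dots,z_P$ of an input in $\{\pm1\}^d$, and that a two-layer network is trained on $O(d)$ samples in the mean-field regime. The outcome depends delicately on the target [1]:

1. *Staircases.* The function $z_1+z_1z_2+z_1z_2z_3$ can be learned, although kernel methods need order $d^3$ samples.
2. *Leaps.* The monomial $z_1z_2z_3$ alone cannot be learned.
3. *Ties.* The function $z_1+z_2+z_1z_3+z_2z_4$ cannot be learned, although almost every perturbation of its four coefficients can.

The central question of [1] is to characterize the learnable targets by a necessary and sufficient condition. Three partial criteria are known.

**Criterion #1: Merged staircases.** A function has the merged-staircase property (MSP) if its monomials can be ordered so that each brings at most one new variable. By [1], the MSP is necessary, and it is sufficient outside a null set of coefficients. That null set is not identified. Apart from special families such as a single staircase, the result therefore does not decide any given MSP function, for instance any given function with values $\pm1$.

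**Criterion #2: Symmetries.** The mean-field dynamics preserves the orthogonal symmetries of the problem [1, 12]. This explains the third example, where exchanging $(z_1,z_3)$ with $(z_2,z_4)$ forces pairs of weights to stay equal. We will see that an MSP function with no symmetry can also fail.

**Criterion #3: Reflective subspaces.** For Gaussian inputs, Chen and Ge [6] give a basis-free necessary condition. Their sufficient condition is stronger, since it requires one particular trajectory to leave every proper subspace. Their algorithm also averages several independent runs and then changes the activation.

We give one criterion that is both necessary and sufficient. It assumes nothing generic about the target and covers Boolean and Gaussian inputs together. When learning fails, it gives the exact value of the best attainable risk. The positive half uses a single run with one activation and one scalar learning-rate schedule per layer.

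Section 2 states the main theorem, and Section 3 discusses other work. Section 4 introduces the limiting gradient flow, and Section 5 makes the criterion explicit. The main argument is in Section 6, and Section 7 carries it over to SGD. Proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm. For a subspace $S\subseteq\mathbb R^P$, the orthogonal projections onto $S$ and $S^\perp$ are $\Pi_S$ and $\Pi_S^\perp$. "Analytic" means real-analytic, and "almost every" refers to Lebesgue measure.

## 2 Setting and the closed subspace

Fix the law of a pair $(z,y)\in\mathbb R^P\times\mathbb R$, and let $h(z)=\mathbb E[y\mid z]$. In dimension $d$ we observe i.i.d. copies of $(x,y)$, where $x=Q(z,x')$ and $Q$ is an unknown orthogonal matrix. We assume:

**A1.** $\mathbb Ez=0$, $\mathbb Ezz^\top=I_P$, $\mathbb Ee^{t|z|}<\infty$ for all $t$, and $\mathbb Ey^4<\infty$.

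**A2.** The vector $x'\in\mathbb R^{d-P}$ is centered and independent of $(z,y)$. For a constant $K$ independent of $d$, we have $\mathbb E\langle v,x\rangle^4\le K|v|^4$ for all $v$.

Sparse functions on the hypercube and Gaussian multi-index models both satisfy these assumptions. The network and its risk are
$$f(x;\theta)=\frac1m\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad \mathcal R(\theta)=\tfrac12\,\mathbb E\big(y-f(x;\theta)\big)^2 .$$
SGD makes $k_0$ steps on fresh batches of size $b$, and so uses $n=bk_0$ samples. Writing $\widehat{\mathbb E}_k$ for the average over the $k$-th batch,
$$\begin{aligned}a_j^{k+1}&=a_j^k+\eta^a_k\Big(\widehat{\mathbb E}_k\big[(y-f(x;\theta^k))\,\sigma(\langle w^k_j,x\rangle)\big]-\lambda^aa_j^k\Big),\\ w_j^{k+1}&=w_j^k+\eta^w_k\Big(a_j^k\,\widehat{\mathbb E}_k\big[(y-f(x;\theta^k))\,\sigma'(\langle w^k_j,x\rangle)\,x\big]-\lambda^ww_j^k\Big).\end{aligned}\tag{1}$$

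We call a run of (1) *$M$-regular* if the following hold.

- The functions $|\sigma|,|\sigma'|,|\sigma''|$ are bounded by $M$, and $\lambda^a,\lambda^w\in[0,M]$.
- The initialization is independent of the samples, with $|a_j^0|\le M$ and $\mathbb E\langle w_j^0,v\rangle^2\le M|v|^2/d$ for all $v$.
- The step sizes are deterministic, with $|\eta_k^a|,|\eta_k^w|\le M/k_0$.

The width and the batch size are unrestricted. This class contains the runs allowed in the definition of strong $O(d)$-SGD-learnability in [1].

**Definition 1.** A level $\rho$ is *attainable with $O(d)$ samples* if for every $\delta>0$ there is an $M$ with the following property. For all large $d$, some $M$-regular run with $d\le n\le Md$, chosen without knowledge of $Q$, ends with risk at most $\rho+\delta$ with probability at least $1-\delta$. The target is *learnable* if the Bayes risk $\frac12\mathbb E(y-h(z))^2$ is attainable.

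For $k\ge0$, define homogeneous polynomial maps from $\mathbb R^P$ to itself by
$$g_k(v)=\mathbb E\big[\langle v,z\rangle^kz\big],\qquad q_k(v)=\mathbb E\big[y\langle v,z\rangle^kz\big].$$

**Definition 2.** A subspace $S\subseteq\mathbb R^P$ is *closed* if $g_k(S)\subseteq S$ and $q_k(S)\subseteq S$ for all $k\ge0$. An intersection of closed subspaces is closed, so there is a smallest one. We denote it by $S_*$, and put
$$\Pi_*=\Pi_{S_*},\qquad R_*=\tfrac12\,\mathbb E\big(y-\mathbb E[y\mid\Pi_*z]\big)^2 .$$

**Theorem 1.** *Under A1–A2, the smallest level attainable with $O(d)$ samples is $R_*$. In particular, the target is learnable if and only if $h(z)$ is almost surely a function of $\Pi_*z$.*

We will use three descriptions of closed subspaces, and the fact that finitely many moments determine $S_*$. The following lemma is proved in Appendix A.1.

**Lemma 1.** *For a subspace $S$, the following are equivalent:*

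*(a) $S$ is closed;*

*(b) $\mathbb E[e^{\langle v,z\rangle}z]\in S$ and $\mathbb E[ye^{\langle v,z\rangle}z]\in S$ for all $v\in S$;*

*(c) $\mathbb E[\Pi_S^\perp z\mid\Pi_Sz]=0$ and $\mathbb E[y\,\Pi_S^\perp z\mid\Pi_Sz]=0$.*

*Moreover, there is an integer $D_*\ge2$ such that every subspace stable under $g_k$ and $q_k$ for all $k<D_*$ contains $S_*$.*

## 3 Further related work

Our positive result follows the two-stage plan of [1], in which the first layer is spread out and a convex problem is then solved in the second layer. In [1], the features are shown to be independent by treating the coefficients of the target as indeterminates. We keep the target fixed and vary the hyperparameters.

Joshi, Misiakiewicz and Srebro [13] treat general losses on the hypercube. Their positive result perturbs the step size coordinate by coordinate, which breaks ties and takes the algorithm outside (1). Other works enlarge the learnable class by training for a time that diverges with $d$ [2, 20], by reusing batches [9], or by shifting the input distribution [7]. For Gaussian inputs, increasing sequences of learned subspaces appear in [8], for finitely many large steps, and in [5], for a model with a nonparametric link function.

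Lie algebras of gradient fields have been used to find conservation laws [16] and invariant manifolds [21] of an architecture. In those works the fields range over all data sets. Here the data are fixed and only two fields are available. Steering many copies of a system with one control, using a spread in their parameters, is the subject of ensemble control [15]. Our copies are neurons, and they interact through the residual. The relation between stable colourings and invariant subspaces is known for coupled cell networks [19] and for linear programs [11].

## 4 The dimension-free gradient flow

For small steps and large $n/d$, SGD follows the gradient flow of the risk. Set $\lambda^a=\lambda^w=0$ and write $Q^\top w_j=(u_j,w_j')$. If the first layer starts at zero, A2 implies that each $w_j'$ stays zero along this flow.

The remaining variables are $a\in\mathbb R^m$ and $U=(u_1,\dots,u_m)\in(\mathbb R^P)^m$. With $r=y-f$, define the vector fields
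$$\begin{aligned}X:&\quad \dot a_j=\mathbb E\big[r\,\sigma(\langle u_j,z\rangle)\big],&&\dot u_j=0,\\ Y:&\quad \dot a_j=0,&&\dot u_j=a_j\,\mathbb E\big[r\,\sigma'(\langle u_j,z\rangle)z\big].\end{aligned}$$
For learning-rate schedules $\xi^a,\xi^w\ge0$, the flow is
$$\partial_t(a,U)=\xi^a(t)\,X+\xi^w(t)\,Y,\qquad (a,U)(0)=(a^0,0).\tag{2}$$

Each of $X$ and $Y$ is the negative gradient of $m\mathcal R$ in one group of variables. Its flow moves a point by at most $(mt\mathcal R)^{1/2}$ in time $t$, where $\mathcal R$ is the initial risk, and hence exists for all $t\ge0$. By Lemma 1(c), both fields are tangent to $\mathbb R^m\times S_*^m$. No schedule can therefore bring the risk below $R_*$.

The difficulty is the converse. All neurons start at the same point, and they could be confined to a curved subset of $S_*$.

**Remark 4.1.** A single gradient trajectory can indeed miss part of $S_*$. Consider
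$$h(v)=v_1+v_1v_2+v_3(2v_2+v_2^2-v_1^2).$$
The only subspace stable under $\nabla h$ is $\mathbb R^3$. Yet the integral curve of $\nabla h$ from the origin is $(\sinh t,\cosh t-1,0)$.

## 5 Explicit criteria

### 5.1 The hypercube

Let $z$ be uniform on $\{\pm1\}^P$, and extend $h$ to a multilinear polynomial on $\mathbb R^P$. A *signed partition subspace* is a subspace defined by equations of the forms $v_i=0$, $v_i=v_j$ and $v_i=-v_j$. Equivalently, it is spanned by vectors $\chi_1,\dots,\chi_s\in\{0,\pm1\}^P$ with disjoint supports.

**Proposition 1.** *A subspace $S$ is closed if and only if it is a signed partition subspace and $\nabla h(S)\subseteq S$.*

The proof is in Appendix A.2. The proposition gives an algorithm for $S_*$. Start from $S^{(0)}=\{0\}$. Define $S^{(\ell+1)}$ by those equations $v_i=0$ and $v_i=\pm v_j$ which hold on both $S^{(\ell)}$ and $\nabla h(S^{(\ell)})$. After at most $P$ rounds, the sequence stops at $S_*$. Each round compares polynomials obtained from the $\partial_ih$ by substituting variables, so the running time is polynomial in the size of the Fourier expansion of $h$.

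**Corollary 1.** *Let $\chi_1,\dots,\chi_s$ be the vectors produced by this refinement. Then $h$ is strongly $O(d)$-SGD-learnable in the sense of [1] if and only if $h(z)$ is a function of $\langle\chi_1,z\rangle,\dots,\langle\chi_s,z\rangle$.*

This answers the question of [1]. The match with their definition is checked in Appendix C.4. We give three examples.

**Ties can be broken late.** For $z_1+z_2+z_1z_3+z_2z_4$, the refinement stops at $\{v_1=v_2,\ v_3=v_4\}$, and the function is not learnable. Now add the monomial $z_3z_5$. The third round frees $v_5$, the fourth separates $v_3$ from $v_4$, and the fifth separates $v_1$ from $v_2$. The new function is learnable.

**Every halfspace is learnable.** Let $h$ be a linear threshold function. After sign changes, its weights $\omega_i$ are nonnegative. If $\omega_i\ge\omega_j$, then $\partial_ih(0)-\partial_jh(0)$ is an average of the nonnegative quantities
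$$\tfrac12\big(h|_{z_i=1,z_j=-1}-h|_{z_i=-1,z_j=1}\big).$$
It vanishes only if $h$ is symmetric in $z_i,z_j$. Likewise, $\partial_ih(0)=0$ only if $h$ ignores $z_i$. So $h$ is already a function of the projection of $z$ onto $S^{(1)}\subseteq S_*$.

**The obstruction is not symmetry.** For a graph with vertex set $[P]$ and edge set $E$, let
$$h(z)=\sum_iz_i+\sum_{ij\in E}z_iz_j .$$
This function always has the MSP. Since $\partial_ih(v)=1+\sum_{j\sim i}v_j$, our algorithm is exactly colour refinement, also called the one-dimensional Weisfeiler–Leman algorithm. Thus $h$ is learnable if and only if transposing any two vertices of the same stable colour is an automorphism.

For a regular graph, $S_*$ is spanned by $(1,\dots,1)$. With noiseless labels this gives
$$R_*=\tfrac12|E|\Big(1-|E|\big/\tbinom P2\Big).$$
The Frucht graph is $3$-regular on $12$ vertices and has no nontrivial automorphism. Its function is fixed by no nontrivial symmetry of the cube, and yet $R_*=72/11$.

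### 5.2 Gaussian inputs

For $z\sim\mathsf N(0,I_P)$, the first condition in Lemma 1(c) holds for every $S$. The second says that $S^\perp$ has the activation-independent reflective property of [6]. For polynomials, Chen and Ge show that some nonzero subspace has this property exactly when the isotropic leap of [2] is at least two.

**Corollary 2.** *Let $z$ be Gaussian, and assume that $h$ is not a function of a projection onto a proper subspace. The target is learnable if and only if no proper subspace $S$ satisfies $\mathbb E[h(z)\Pi_S^\perp z\mid\Pi_Sz]=0$.*

*If this holds and $h$ is a polynomial of degree at most $D$, where $D\ge2$, then the flow of Theorem 2 below, with its degree-$D$ activation, converges exponentially fast to the Bayes risk.*

So for polynomial targets, isotropic leap one is sufficient as well as necessary. The proof is in Appendix C.4.

## 6 Controlling the gradient flow with two learning rates

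We use one of two families of activations, indexed by $\varepsilon>0$. Each comes with a finite-dimensional space $\mathcal F\subseteq L^2$.

- **Case (S).** The support of $z$ is finite, and $\sigma_\varepsilon(s)=1/(1+\varepsilon e^{-s})$. This is the sigmoid shifted by $\log(1/\varepsilon)$. The space $\mathcal F$ consists of all functions of $\Pi_*z$. We set $D=D_*$.
- **Case (P).** The law of $z$ is any law satisfying A1, and $\sigma_\varepsilon(s)=1+\varepsilon(1+s)^D$ for some $D\ge D_*$. The space $\mathcal F$ consists of the polynomials of degree at most $D$ in $\Pi_*z$.

Given $\mathbf t\in(0,\infty)^L$, the *alternating schedule* follows $X$ for time $t_1$, then $Y$ for time $t_2$, then $X$ for time $t_3$, and so on. After these $L$ phases it follows $X$ indefinitely.

**Theorem 2.** *Let $m\ge\max(\dim\mathcal F,3)$ and $L\ge mP+1$. For almost every*
$$(\varepsilon,a^0,\mathbf t)\in(0,\infty)\times\mathbb R^m\times(0,\infty)^L,$$
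*the risk along the alternating schedule converges exponentially fast to $\min_{f\in\mathcal F}\frac12\mathbb E(y-f)^2$. This limit equals $R_*$ in case (S), and tends to $R_*$ as $D\to\infty$ in case (P).*

**Remark 6.1.** The theorem applies to every target, and the exceptional set consists of hyperparameters. On the hypercube, one can take $m=\max(2^P,3)$ and draw $(\varepsilon,a^0,\mathbf t)$ from any density, knowing only $P$. The first $L$ phases may be arbitrarily short.

We show that the endpoints of the first $L$ phases fill an open subset of $S_*^m$. By analyticity, it is enough to do this for one choice of $(\varepsilon,a^0)$, and we choose a limit in which the dynamics simplifies.

### 6.1 Separating the mean of the second layer

Write $\sigma_\varepsilon=1+\varepsilon\varphi_\varepsilon$, and change variables by
$$a_j=c+\varepsilon^{-1}\beta_j,\qquad \sum_j\beta_j=0 .$$
A splitting of the second layer into a bounded mean, which fits the constant component, and a large centered part appears in the singular perturbation analysis of Berthier, Montanari and Zhou [4]; see also [10]. Their small parameter is the ratio of the learning rates.

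Abbreviate $\varphi_\varepsilon(\langle u_j,z\rangle)$ to $\varphi_{\varepsilon,j}$. Then $f=c+\frac1m\sum_l(\beta_l+\varepsilon c)\varphi_{\varepsilon,l}$, and the fields become
$$\begin{aligned}X:&\quad \dot c=\mathbb Er+\frac{\varepsilon}{m}\sum_l\mathbb E[r\varphi_{\varepsilon,l}],\qquad \dot\beta_j=\varepsilon^2\,\mathbb E\Big[r\Big(\varphi_{\varepsilon,j}-\frac1m\sum_l\varphi_{\varepsilon,l}\Big)\Big],\\ Y:&\quad \dot u_j=(\beta_j+\varepsilon c)\,\mathbb E\big[r\,\varphi'_\varepsilon(\langle u_j,z\rangle)z\big].\end{aligned}\tag{3}$$
These expressions extend analytically to $\varepsilon=0$, where $\beta$ is frozen.

Put $\tau(s)=\varphi_0(s)-\varphi_0(0)=\sum_{k\ge1}\tau_ks^k$. Since $\sum_j\beta_j=0$, the limit fields act on $(c,U)$ as
$$X_0:\ \dot c=\mathbb Er,\qquad Y_0:\ \dot u_j=\beta_j\,\mathbb E\big[r\,\tau'(\langle u_j,z\rangle)z\big],\qquad r=y-c-\frac1m\sum_l\beta_l\,\tau(\langle u_l,z\rangle).\tag{4}$$

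The analysis of (4) uses only the following properties of $\tau$:
$$\tau_k\ne0\quad(1\le k\le D),\qquad \gamma_k:=(k+1)\tau_1\tau_{k+1}+2(k-1)\tau_2\tau_k\ne0\quad(2\le k\le D).\tag{5}$$
In case (S), $\tau(s)=1-e^{-s}$ and $\gamma_k=(-1)^k/(k-1)!$. In case (P), $\tau_k=\binom Dk$ and $\gamma_k>0$.

Fix $c_0\ne\mathbb Ey$, and let $p_0=(c_0,0)$. Choose $\beta_1,\dots,\beta_{m-1}$ linearly independent over $\mathbb Q$, and set $\beta_m=-\sum_{j<m}\beta_j$. Then
$$\nu\in\mathbb Z^m,\quad\langle\nu,\beta\rangle=0\quad\Longrightarrow\quad\nu_1=\dots=\nu_m.\tag{6}$$
In particular, the $\beta_j$ are distinct and nonzero.

### 6.2 Invariant manifolds of the limit system

Define four maps from $\mathbb R^P$ to itself, with $\tau$ and $\tau'$ evaluated at $\langle u,z\rangle$:
$$\Psi(u)=\mathbb E[\tau z],\qquad G(u)=\mathbb E[\tau'z],\qquad H(u)=\mathbb E[\tau\tau'z],\qquad F(u)=\mathbb E[y\tau'z].$$
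The first lemma reduces an invariant manifold of the whole network to a manifold for one neuron.

**Lemma 2.** *Let $m\ge3$, and let $\mathcal N$ be a germ of analytic submanifold at $p_0$ to which $X_0$ and $Y_0$ are tangent. Then $T_{p_0}\mathcal N=\mathbb R\times V^m$ for a subspace $V\subseteq\mathbb R^P$. Moreover, there is a germ of analytic submanifold $\Gamma\subseteq\mathbb R^P$ at $0$, with $T_0\Gamma=V$, such that:*

*(i) $\Psi(\Gamma)\subseteq V$;*

*(ii) $G$ is tangent to $\Gamma$;*

*(iii) $F-(\beta_1/m)H$ is tangent to $\Gamma$.*

Conditions (i) and (ii) each prescribe how $\Gamma$ bends away from $V$. By (5), they are compatible only if $\Gamma$ is flat up to order $D$. This leads to the second lemma.

**Lemma 3.** *Any $V$ and $\Gamma$ as in Lemma 2 satisfy $V\supseteq S_*$.*

**Proposition 2.** *The fields $X_0$, $Y_0$ and their iterated Lie brackets span $\mathbb R\times S_*^m$ at $p_0$.*

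These three statements are proved in Appendices B.1–B.3. Theorem 2 is deduced from them in Appendix B.4.

## 7 Guarantees for stochastic gradient descent

Theorem 1 follows from the next two results. Their constants may depend on $K$ and on the law of $(z,y)$, but not on $d$, $m$, $b$, $k_0$ or $Q$.

**Theorem 3 (Lower bound).** *For all $M,\delta>0$ there is a constant $C$ such that every $M$-regular run satisfies, with probability at least $1-\delta$,*
$$\min_{k\le k_0}\mathcal R(\theta^k)\ge R_*-C\big(d^{-1/2}+n^{-1/2}\big).$$

**Theorem 4 (Upper bound).** *For every $\delta>0$ there are constants $C,T$, a smooth bounded activation with bounded derivatives, a finitely supported law $\mu_a$, and Lipschitz schedules $\xi^a,\xi^w:[0,T]\to[0,2]$ with the following property.*

*Let $m\ge C$, $k_0\ge C$, $n\ge Cd$ and $0\le\kappa\le1/C$. Draw $(a_j^0,w_j^0)$ i.i.d. from $\mu_a\otimes\mathsf N(0,\kappa^2I_d/d)$. Run (1) with $\lambda^a=\lambda^w=0$ and*
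$$\eta_k^a=\frac T{k_0}\,\xi^a\Big(\frac{kT}{k_0}\Big),\qquad \eta_k^w=\frac T{k_0}\,\xi^w\Big(\frac{kT}{k_0}\Big).$$
*Then $\mathcal R(\theta^{k_0})\le R_*+\delta$ with probability at least $1-\delta$. If $z$ has finite support, the activation can be taken to be a shifted sigmoid.*

The proofs, in Appendix C, use the martingale and Grönwall method of [17].

**Remark 7.1.** The endpoint of (2) depends continuously on the schedules. A small positive constant can therefore be added to both schedules in Theorem 4, so that both layers are updated at every step.

## 8 Discussion

**The role of the hyperparameters.** The value $R_*$ depends only on the data. Within the regular class, tuning the activation, the weight decay or the batch size cannot improve on a randomly timed alternation of the two layers.

**Size of the constants.** Analyticity shows that a Gram determinant is nonzero, but gives no lower bound on it. As in the definition of [1], our constants depend on the target and on the accuracy. We do not estimate how they grow with $P$.

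**Constant learning rates.** The positive result uses time-dependent rates and a small initial variance, both of which the problem allows. We do not know whether constant learning rates always attain $R_*$.

**Longer training.** Theorem 3 concerns a total time bounded independently of $d$. Over longer times, the initial fluctuations of size $d^{-1/2}$ may grow and break ties. Our lower bound does not apply there.

## A Closed subspaces

### A.1 Proof of Lemma 1

The two maps in (b) have the convergent expansions $\sum_kg_k/k!$ and $\sum_kq_k/k!$. This gives the equivalence of (a) and (b).

The powers $\langle v,z\rangle^k$ with $v\in S$ span the polynomials in $\Pi_Sz$. Because $z$ has exponential moments, these polynomials are dense among square-integrable functions of $\Pi_Sz$. Both $z$ and $yz$ are square-integrable, so (a) is equivalent to (c).

Let $S_D$ be the smallest subspace stable under $g_k,q_k$ for all $k<D$. These subspaces increase with $D$ and lie in $S_*$, so they are eventually constant. Their final value is closed, and therefore equals $S_*$. Any $D_*\ge2$ with $S_{D_*}=S_*$ has the stated property. ∎

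### A.2 Proof of Proposition 1

Let $S$ be closed. Since $g_3(v)_i=3|v|^2v_i-2v_i^3$, it is stable under coordinatewise cubing.

Choose $v\in S$ which satisfies an equation $v_i=0$ or $v_i=\pm v_j$ only if all of $S$ does. Write $v=\sum_\alpha\mu_\alpha\chi_\alpha$, where $\mu_1>\mu_2>\dots>0$ and the vectors $\chi_\alpha\in\{0,\pm1\}^P$ have disjoint supports. By the choice of $v$, we have $S\subseteq\operatorname{span}\{\chi_\alpha\}$.

Repeated cubing gives $\sum_\alpha(\mu_\alpha/\mu_1)^{3^k}\chi_\alpha\in S$ for all $k$, so $\chi_1\in S$. Subtracting $\mu_1\chi_1$ and repeating shows that every $\chi_\alpha$ lies in $S$. Thus $S$ is a signed partition subspace.

Now let $S$ be any signed partition subspace. For $v\in S$, put $t_i=\tanh v_i$ and $Z=\prod_i\cosh v_i$. As $v$ ranges over $S$, the vector $t$ ranges over $S\cap(-1,1)^P$. Under the density $e^{\langle v,z\rangle}/Z$, the coordinates $z_i$ are independent with means $t_i$. Multilinearity gives
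$$\mathbb E[e^{\langle v,z\rangle}z]=Zt,\qquad \mathbb E[ye^{\langle v,z\rangle}z]=Z\Big(h(t)\,t+\operatorname{diag}(1-t_i^2)\,\nabla h(t)\Big).$$
The diagonal matrix is invertible and maps $S$ onto $S$. By Lemma 1(b), $S$ is closed if and only if $\nabla h(t)\in S$ for all $t\in S\cap(-1,1)^P$. Since $\nabla h$ is polynomial, this is equivalent to $\nabla h(S)\subseteq S$. ∎

## B Appendix to Section 6

We use two classical theorems.

- **Nagano's theorem [18].** Let $\mathfrak L$ be a Lie algebra of analytic vector fields. Through each point passes a germ of analytic submanifold whose tangent space, at each of its points $p$, is $\{W(p):W\in\mathfrak L\}$.
- **Poincaré's theorem [3], in a special case.** If $G(u)=\mu u+O(|u|^2)$ is an analytic vector field with $\mu\neq0$ a scalar, there is an analytic local diffeomorphism $\Phi(u)=u+O(|u|^2)$ such that $\mathrm D\Phi(u)\,G(u)=\mu\Phi(u)$.

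### B.1 Proof of Lemma 2

All statements in this proof are local near $p_0$.

**Step 1: removing $c$.** At $p_0$ we have $\mathbb Er=\mathbb Ey-c_0\ne0$. Hence $\partial_c$ is tangent to $\mathcal N$. It follows that $\mathcal N=I\times\mathcal M$, where $I$ is an interval and $\mathcal M$ is an analytic submanifold of $(\mathbb R^P)^m$ through $0$.

Write $Y_0=W-cW'$, where
$$W_j=\beta_j\,\mathbb E\Big[\Big(y-\frac1m\sum_l\beta_l\tau(\langle u_l,z\rangle)\Big)\tau'(\langle u_j,z\rangle)z\Big],\qquad W'_j=\beta_jG(u_j).$$
The field $W-cW'$ is tangent to $\mathcal M$ for every $c\in I$. So both $W$ and $W'$ are tangent to $\mathcal M$.

**Step 2: linearizing $W'$.** By A1, $G(u)=2\tau_2u+O(|u|^2)$. Take $\Phi$ from Poincaré's theorem and use the coordinates $v_j=\Phi(u_j)$. In these coordinates $W'=2\tau_2\Lambda v$, where $(\Lambda v)_j=\beta_jv_j$.

The flow of $W'$ fixes $0$ and preserves $\mathcal M$, so $T_0\mathcal M$ is stable under $\Lambda$. Since the $\beta_j$ are distinct,
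$$T_0\mathcal M=V_1\times\dots\times V_m$$
for some subspaces $V_j\subseteq\mathbb R^P$. In the new coordinates, $\mathcal M$ is the graph of an analytic map $\psi:\prod_jV_j\to\prod_jV_j^\perp$ with $\psi(v)=O(|v|^2)$. Tangency of $W'$ reads
$$\mathrm D\psi(v)\,\Lambda v=\Lambda\psi(v).$$

Consider a nonzero Taylor term of $\psi_j$ that has degree $\nu_l$ in the block $v_l$, for each $l$. The last identity forces $\sum_l\nu_l\beta_l=\beta_j$. By (6), $\nu=e_j+k(1,\dots,1)$ for some integer $k$. The total degree is at least two, so $k\ge1$. Every term of $\psi$ therefore involves every block, and both $\psi$ and $\mathrm D\psi$ vanish wherever two blocks vanish.

**Step 3: moving one neuron.** Let $\Gamma_l=\Phi^{-1}(V_l)$. Then $T_0\Gamma_l=V_l$, and $G$ is tangent to $\Gamma_l$.

For $u\in\Gamma_l$, let $U$ have $u_l=u$ and all other blocks zero. Because $m\ge3$, at least two blocks vanish. Step 2 shows that $U\in\mathcal M$ and that $T_U\mathcal M$ is a product. Its $l$-th factor is $T_u\Gamma_l$, and its $j$-th factor is $V_j$ for $j\ne l$.

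Since $\tau(0)=0$, the components of $W$ at this point are
$$W_l=\beta_l\Big(F(u)-\frac{\beta_l}mH(u)\Big),\qquad W_j=\beta_j\tau_1\Big(\mathbb E[yz]-\frac{\beta_l}m\Psi(u)\Big)\quad(j\ne l).$$
The first formula shows that $F-(\beta_l/m)H$ is tangent to $\Gamma_l$. The second, at $u=0$, gives $\mathbb E[yz]\in V_j$. For general $u$, it then gives $\Psi(\Gamma_l)\subseteq V_j$ whenever $j\ne l$.

Since $\mathrm D\Psi(0)=\tau_1I$, we get $V_l\subseteq V_j$ for all $j\neq l$. So all the $V_j$ equal one subspace $V$. The lemma follows with $\Gamma=\Gamma_1$. ∎

### B.2 Proof of Lemma 3

Write $\Gamma=\{v+\phi(v):v\in V\}$, where $\phi=\sum_{k\ge2}\phi_k$ and $\phi_k:V\to V^\perp$ is homogeneous of degree $k$. A vector field $J$ is tangent to $\Gamma$ if and only if
$$\Pi_V^\perp J(v+\phi(v))=\mathrm D\phi(v)\,\Pi_VJ(v+\phi(v)).\tag{7}$$
By A1, $g_0=0$ and $g_1(v)=v$. We have the expansions
$$\Psi=\sum_{i\ge1}\tau_ig_i,\qquad G=\sum_{i\ge1}(i+1)\tau_{i+1}g_i,\qquad F=\sum_{i\ge0}(i+1)\tau_{i+1}q_i.$$
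The map $H$ is likewise a series in the $g_i$ with scalar coefficients.

Let $g_k^\perp$ be the restriction of $\Pi_V^\perp g_k$ to $V$. We prove by induction that
$$\phi_k=0\quad\text{and}\quad g_k^\perp=0\qquad(2\le k\le D).\tag{8}$$
Assume this for all indices below $k$. Then $\phi(v)=\phi_k(v)+O(|v|^{k+1})$. For $i\ge2$, replacing $v$ by $v+\phi(v)$ changes $g_i(v)$ only in degrees $k+1$ and higher.

The degree-$k$ part of condition (i) is therefore
$$\tau_1\phi_k+\tau_kg_k^\perp=0.$$
For condition (ii), use (7) with $J=G$, together with $\Pi_VG(v+\phi(v))=2\tau_2v+O(|v|^2)$ and $\mathrm D\phi_k(v)v=k\phi_k(v)$. The degree-$k$ part is
$$2\tau_2\phi_k+(k+1)\tau_{k+1}g_k^\perp=2k\tau_2\phi_k.$$
These two linear equations for $(\phi_k,g_k^\perp)$ have determinant $\gamma_k$, which is nonzero by (5). This proves (8).

By (8), we have $\phi(v)=O(|v|^{D+1})$, $\mathrm D\phi(v)=O(|v|^D)$ and $\Pi_V^\perp H(v+\phi(v))=O(|v|^{D+1})$. Applying (7) to the field in (iii) now gives
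$$\Pi_V^\perp F(v)=O(|v|^D),\qquad v\in V.$$
Since $\tau_1,\dots,\tau_D$ are nonzero, $q_i(V)\subseteq V$ for all $i<D$. Together with (8), this shows that $V$ is stable under $g_i$ and $q_i$ for all $i<D$. As $D\ge D_*$, Lemma 1 gives $V\supseteq S_*$. ∎

### B.3 Proof of Proposition 2

Apply Nagano's theorem at $p_0$ to the Lie algebra generated by $X_0$ and $Y_0$. By Lemmas 2 and 3, the tangent space of the resulting manifold at $p_0$ contains $\mathbb R\times S_*^m$. The reverse inclusion holds because both fields are tangent to $\mathbb R\times S_*^m$, by Lemma 1(c). ∎

### B.4 Proof of Theorem 2

**Step 1: positive times suffice.** This step is Krener's argument [14]. We work in $\mathbb R\times S_*^m$, which has dimension $N=1+m\dim S_*\le L$. By Proposition 2, the brackets span this space at every point of some neighbourhood $\mathcal O$ of $p_0$.

Let $E_k(t_1,\dots,t_k)$ be the endpoint of $k$ alternating phases of (4), started at $p_0$. We claim that for each $k\le N$ there are positive times at which $E_k$ has rank $k$ and takes its value in $\mathcal O$. For $k=1$, this holds because $X_0(p_0)\ne0$.

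Suppose it holds for some $k<N$. A small neighbourhood of these times is mapped onto a $k$-dimensional submanifold of $\mathcal O$, and the field of phase $k$ is tangent to it. If the other field were also tangent everywhere, so would be all brackets, contradicting $k<N$. Hence $E_{k+1}$ has rank $k+1$ at some point with $t_{k+1}=0$, and therefore also for small $t_{k+1}>0$. This proves the claim.

Appending short phases, we obtain $\mathbf t^*\in(0,\infty)^L$ at which $E_L$ has rank $N$.

**Step 2: returning to $\varepsilon>0$.** Let $\mathcal U(\varepsilon,a^0,\mathbf t)\in S_*^m$ be the first layer after $L$ phases of the original flow. This map is analytic on the connected open set $(0,\infty)\times\mathbb R^m\times(0,\infty)^L$.

The fields (3) are analytic at $\varepsilon=0$, so the derivative of the endpoint with respect to $\mathbf t$ is continuous in $\varepsilon$ there. Take $a_j^0=c_0+\beta_j/\varepsilon$. For all small $\varepsilon>0$, the map $\mathbf t\mapsto\mathcal U(\varepsilon,a^0,\mathbf t)$ is then a submersion at $\mathbf t^*$. Its image contains a nonempty open subset of $S_*^m$.

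**Step 3: the features span $\mathcal F$.** For $u\in S_*$, the feature $\sigma_\varepsilon(\langle u,z\rangle)$ lies in $\mathcal F$. The span of all these features is finite-dimensional, so it contains every derivative at $s=0$ of $s\mapsto\sigma_\varepsilon(s\langle u,z\rangle)$. It therefore contains $\langle u,z\rangle^k$ whenever $\sigma_\varepsilon^{(k)}(0)\ne0$.

In case (P), this holds for all $k\le D$. In case (S), polynomials of some bounded degree exhaust $\mathcal F$. Also $\sigma_\varepsilon(0)\neq0$, and $\sigma_\varepsilon^{(k)}(0)=(-1)^{k+1}\varepsilon+O(\varepsilon^2)$ for $k\ge1$. In both cases, the features span $\mathcal F$ when $\varepsilon$ is small.

Let $p=\dim\mathcal F\le m$, and define
$$\Delta(\varepsilon,U)=\det\Big(\mathbb E\big[\sigma_\varepsilon(\langle u_i,z\rangle)\,\sigma_\varepsilon(\langle u_j,z\rangle)\big]\Big)_{i,j\le p}.$$
For small $\varepsilon$, some $p$ features form a basis of $\mathcal F$. So $\Delta(\varepsilon,\cdot)$ is a nonzero analytic function on $S_*^m$, and it cannot vanish identically on the open set from Step 2.

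Consequently, the analytic function $(\varepsilon,a^0,\mathbf t)\mapsto\Delta(\varepsilon,\mathcal U(\varepsilon,a^0,\mathbf t))$ is not identically zero. It is therefore nonzero almost everywhere.

**Step 4: the last phase.** Fix a parameter at which this determinant is nonzero, and let $\sigma_1,\dots,\sigma_m$ be the features after $L$ phases. They span $\mathcal F$. Let $f_*$ be the orthogonal projection of $y$ onto $\mathcal F$. Along $X$,
$$\partial_t(f-f_*)=-\frac1m\sum_j\sigma_j\,\langle\sigma_j,f-f_*\rangle_{L^2}.$$
The operator $\frac1m\sum_j\sigma_j\langle\sigma_j,\cdot\rangle_{L^2}$ is positive definite on $\mathcal F$, so $f\to f_*$ exponentially fast.

In case (S), $f_*=\mathbb E[y\mid\Pi_*z]$. In case (P), $f_*$ tends to this function as $D\to\infty$, by the density of polynomials. ∎

## C Proofs for stochastic gradient descent

### C.1 Common estimates

The algorithm is equivariant under rotations, and our conditions on the initialization are rotation invariant. We may therefore take $Q=I$. We use the norm $\|\theta\|^2=\frac1m\sum_j(a_j^2+|w_j|^2)$. Write (1) as
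$$\theta^{k+1}=\theta^k+\eta_k\big(\mathsf F(\theta^k)-\lambda\theta^k+\zeta_k\big),\tag{9}$$
where $\eta_k$ and $\lambda$ act as scalars on each layer, $\zeta_k$ is the centered sampling noise, and
$$\mathsf F(\theta)_j=\Big(\mathbb E\big[r\,\sigma(\langle w_j,x\rangle)\big],\ a_j\,\mathbb E\big[r\,\sigma'(\langle w_j,x\rangle)x\big]\Big).$$

**A bound on the second layer.** Let $\alpha_k=\max_j|a_j^k|$. In an $M$-regular run,
$$\alpha_{k+1}\le\Big(1+\frac{M^3+M^2}{k_0}\Big)\alpha_k+\frac{M^2}{k_0}\,\widehat{\mathbb E}_k|y|.$$
Hence $\max_k\alpha_k\le e^{M^3+M^2}(M+M^2\bar y)$, where $\bar y$ is the average of $|y|$ over all $n$ samples. By Markov's inequality, there is a constant $A=A(M,\delta)$ such that $\max_k\alpha_k\le A$ with probability at least $1-\delta/2$.

Let $\Theta=\{\theta:\max_j|a_j|\le A\}$, and let $k_A$ be the first step at which $\theta^k\notin\Theta$. Below, $C$ denotes constants depending only on $M$, $A$, $K$ and the law of $(z,y)$.

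**Lipschitz bounds.** For $\theta,\tilde\theta\in\Theta$,
$$\|f(\cdot;\theta)-f(\cdot;\tilde\theta)\|_{L^2}\le C\|\theta-\tilde\theta\|,\qquad\|\mathsf F(\theta)\|\le C,\qquad\|\mathsf F(\theta)-\mathsf F(\tilde\theta)\|\le C\|\theta-\tilde\theta\|.\tag{10}$$
The first bound follows by averaging over $j$ the inequality
$$|a_j\sigma(\langle w_j,x\rangle)-\tilde a_j\sigma(\langle\tilde w_j,x\rangle)|\le M|a_j-\tilde a_j|+AM|\langle w_j-\tilde w_j,x\rangle|.$$
The second follows from $|r|\le|y|+AM$, by testing against unit vectors. For the third, let $v$ be a unit vector. Hölder's inequality gives
$$\begin{aligned}&\Big|\mathbb E\big[\big(r\sigma'(\langle w_j,x\rangle)-\tilde r\sigma'(\langle\tilde w_j,x\rangle)\big)\langle v,x\rangle\big]\Big|\\&\qquad\le M\|r-\tilde r\|_{L^2}\|\langle v,x\rangle\|_{L^2}+M\|\tilde r\|_{L^2}\|\langle w_j-\tilde w_j,x\rangle\|_{L^4}\|\langle v,x\rangle\|_{L^4}.\end{aligned}$$
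By A2, this is at most $C(\|\theta-\tilde\theta\|+|w_j-\tilde w_j|)$. The second-layer component of $\mathsf F$ obeys the same bound, and the prefactor $a_j$ contributes $C|a_j-\tilde a_j|$. Squaring and averaging over $j$ proves (10).

**The noise.** On $\Theta$, we have $\mathbb E[r^2\langle v,x\rangle^2]\le C$ for every unit vector $v$. Summing over an orthonormal basis gives $\mathbb E[\|\zeta_k\|^2\mathbf 1_{k<k_A}]\le Cd/b$.

Let $\mathsf P$ be the orthogonal projection that keeps only the components $\Pi_{S_*}^\perp u_j$ of $\theta$. At most $P$ basis vectors contribute to it, so $\mathbb E[\|\mathsf P\zeta_k\|^2\mathbf 1_{k<k_A}]\le C/b$.

The process $Z_k=\sum_{i<k\wedge k_A}\eta_i\zeta_i$ is a martingale. Since $k_0(M/k_0)^2/b=M^2/n$, Doob's inequality gives
$$\mathbb E\max_k\|Z_k\|^2\le\frac{Cd}n,\qquad\mathbb E\max_k\|\mathsf PZ_k\|^2\le\frac Cn.\tag{11}$$

### C.2 Proof of Theorem 3

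For $\theta\in\Theta$, put $\bar\theta=\theta-\mathsf P\theta\in\Theta$. Every preactivation of $\bar\theta$ is a function of $(\Pi_*z,x')$. By the independence of $x'$ from $(z,y)$, and by Lemma 1(c),
$$\mathcal R(\bar\theta)\ge R_*,\qquad\mathsf P\,\mathsf F(\bar\theta)=0.$$
With (10), these give
$$\mathcal R(\theta)\ge R_*-C\|\mathsf P\theta\|,\qquad\|\mathsf P\,\mathsf F(\theta)\|\le C\|\mathsf P\theta\|.$$

The projection $\mathsf P$ commutes with $\eta_k$ and $\lambda$. Apply it to (9). On the event $k_A>k_0$, the discrete Grönwall inequality yields
$$\max_k\|\mathsf P\theta^k\|\le C\Big(\|\mathsf P\theta^0\|+\max_k\|\mathsf PZ_k\|\Big).$$
Finally, $\mathbb E\|\mathsf P\theta^0\|^2\le MP/d$. The theorem follows from (11) and Markov's inequality. ∎

### C.3 Proof of Theorem 4

**Choosing the flow.** Apply Theorem 2, in case (S) if $z$ has finite support, and otherwise in case (P) with $D$ large. We obtain a width $m_0$, an activation, an initialization and finitely many phases, of total length $T$, after which the risk is at most $R_*+\delta/4$.

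In case (P), replace $\sigma(s)$ by $\sigma(s)\vartheta(s/B)$, where $\vartheta$ is smooth, compactly supported and equal to one near zero. As $B\to\infty$, the risk and the fields $X,Y$ converge locally uniformly to the original ones, by dominated convergence. The original fields are locally Lipschitz, so the endpoint converges too. Fix $B$ so that the final risk is at most $R_*+\delta/2$.

On the interval of each phase, let the rate of the active layer be the tent function of height two, and let the other rate be zero. These schedules are Lipschitz. They only reparametrize time within each phase, so the endpoint is unchanged. Denote the resulting trajectory by $(\hat a_i(t),\hat u_i(t))_{i\le m_0}$, and its output by $\hat f_t$.

**Comparing with SGD.** Draw labels $\ell_1,\dots,\ell_m$ independently and uniformly from $[m_0]$, and set $a_j^0=\hat a_{\ell_j}(0)$. This defines $\mu_a$. The run is $M$-regular for an $M$ independent of $d,m,b,k_0$. We enlarge $A$ so that it bounds all $|\hat a_i(t)|$, and allow constants to depend on the chosen flow. Define
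$$\theta^*_j(t)=\big(\hat a_{\ell_j}(t),(\hat u_{\ell_j}(t),0)\big),\qquad e=\sum_{i\le m_0}\Big|\frac{\#\{j:\ell_j=i\}}m-\frac1{m_0}\Big|.$$
Then $\mathbb Ee\le\sqrt{m_0/m}$ and $\|f(\cdot;\theta^*(t))-\hat f_t\|_\infty\le Ce$.

By A2, the $w'$-components of $\mathsf F(\theta^*(t))$ vanish. Writing $\xi=(\xi^a,\xi^w)$, we obtain
$$\|\partial_t\theta^*-\xi(t)\,\mathsf F(\theta^*)\|\le Ce.$$
Both $\xi$ and $t\mapsto\mathsf F(\theta^*(t))$ are bounded and Lipschitz. So, with $s_k=kT/k_0$,
$$\big\|\theta^*(s_{k+1})-\theta^*(s_k)-\eta_k\mathsf F(\theta^*(s_k))\big\|\le\frac C{k_0}\Big(e+\frac1{k_0}\Big).$$
Subtract this relation from (9). On the event $k_A>k_0$, the bounds (10) and Grönwall's inequality give
$$\|f(\cdot;\theta^{k_0})-\hat f_T\|_{L^2}\le C\Big(\|\theta^0-\theta^*(0)\|+e+\frac1{k_0}+\max_k\|Z_k\|\Big).$$
By (11), the right-hand side has expectation at most
$$C\big(\kappa+m^{-1/2}+k_0^{-1}+\sqrt{d/n}\big).$$
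This is arbitrarily small when the constant in the theorem is large. Markov's inequality completes the proof. ∎

### C.4 Proofs of Theorem 1 and of the corollaries

**Theorem 1.** Theorem 3, with $n\ge d\to\infty$, excludes every level below $R_*$. Theorem 4, with $b=1$ and $n=\lceil Cd\rceil$, shows that $R_*$ is attainable. Finally, $R_*$ exceeds the Bayes risk by
$$\tfrac12\,\mathbb E\big(h(z)-\mathbb E[h(z)\mid\Pi_*z]\big)^2,$$
which vanishes exactly when $h(z)$ is a function of $\Pi_*z$. ∎

**Corollary 1.** Strong $O(d)$-SGD-learnability [1, Section 2] asks that $\mathbb E(h-f)^2$ can be made arbitrarily small with probability $9/10$, whenever $d\ge C$, $n\ge Cd$ and $C\le m\le e^d$. The labels are bounded and the runs are of the form (1), with $b\le d$ and $k_0\le T/\eta$ for a parameter $\eta>0$. For a constant $K'$ independent of $d$, the runs must satisfy these conditions:

- The activation, its first three derivatives, the weight decays and the $|a_j^0|$ are bounded by $K'$.
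- The neurons are initialized i.i.d., and $\sqrt d\,w_j^0$ has i.i.d. symmetric $K'^2$-sub-Gaussian entries, independent of $a_j^0$.
- The step sizes are at most $K'\eta$, and consecutive step sizes differ by at most $K'\eta^2$.

Every such run is $M$-regular with $M$ independent of $d$, so Theorem 3 gives necessity. The run of Theorem 4, with the shifted sigmoid, $b=1$ and $\eta=T/n$, satisfies all these conditions, which gives sufficiency. Proposition 1 identifies the functions of $\Pi_*z$ with the functions of the sums $\langle\chi_\alpha,z\rangle$. ∎

**Corollary 2.** Under the assumption on $h$, Theorem 1 says that the target is learnable if and only if $S_*=\mathbb R^P$. By Lemma 1(c), this is the stated condition.

Now let $\deg h\le D$, and let $S$ be stable under $q_k$ for all $k<D$. Gaussian integration by parts gives
$$\mathbb E[h(z)\Pi_S^\perp z\mid\Pi_Sz]=\mathbb E[\Pi_S^\perp\nabla h(z)\mid\Pi_Sz].$$
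The right-hand side is a polynomial of degree less than $D$ in $\Pi_Sz$. The left-hand side is orthogonal to all such polynomials. Both sides therefore vanish, and $S$ is closed. We may thus take $D_*=D$. If $S_*=\mathbb R^P$, then $h\in\mathcal F$ in case (P), and Theorem 2 gives exponential convergence to the Bayes risk. ∎
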